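# Near-Optimal Communication for Decentralized Linear Models on Grids of Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the communication needed to train an $\ell_2$-regularized linear model with a known smooth convex loss on $m$ nodes, when each node may broadcast one finite-precision vector per round. Consider a grid of dimension $g\le3$ whose side length $D$ is a power of two and at least polylogarithmic in the problem parameters. We show that the optimal number of rounds, in the worst case over the loss, the data dimension and the sample size, is

$$D\cdot\min\Big\{\sqrt\kappa,\ 1+\big(\bar\kappa^{1/g}\,\bar\kappa_{\max}^{1-1/g}/m\big)^{1/3}\Big\}.$$

Here $\kappa$ is the global condition number, $\bar\kappa$ is the mean condition number of the components, and $\bar\kappa_{\max}$ is the largest such mean on one node. The formula is tight up to polylogarithmic factors for $g\le2$, and up to a further subpolynomial factor for $g=3$. The lower bound holds for both ridge and logistic regression, against every randomized protocol with unlimited local computation. The upper bound comes from a multilevel method that moves a few samples into nested subgrids and reuses them.

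## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}f(x)\triangleq\frac1{mn}\sum_{i=1}^m\sum_{j=1}^nf_{i,j}(x)\tag1$$

on a connected network of $m\ge2$ nodes. Node $i$ stores $n$ samples $(a_{i,j},b_{i,j})$, and

$$f_{i,j}(x)\triangleq\phi(a_{i,j}^\top x,b_{i,j})+\frac\mu2\|x\|^2.\tag2$$

Ridge and logistic regression are the standard examples.

For general convex components, Liu, Chen & Luo (2024) analyze problem (1) through three condition numbers $\kappa\le\bar\kappa\le\bar\kappa_{\max}$. Their method CESAR takes $\tilde{\mathcal O}(\sqrt{\kappa/\gamma})$ communication rounds, where $\gamma$ is the spectral gap, and they prove a matching lower bound for black-box procedures. In their theory, $\bar\kappa$ and $\bar\kappa_{\max}$ affect only computation, and communication never benefits from the number of nodes. However, their hard instance has components of infinite rank, while their experiments have the form (2). A component of that form fits in a message of the same size as a gradient.

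In this paper, we determine how far the communication bound can be improved for such components. On a $g$-dimensional grid with side length $D$, where $\gamma=\Theta(D^{-2})$, CESAR takes $\tilde{\mathcal O}(D\sqrt\kappa)$ rounds. For $g\le3$ we replace $\sqrt\kappa$ by

$$\min\Big\{\sqrt\kappa,\ 1+\Big(\frac{\kappa_g}m\Big)^{1/3}\Big\},\qquad\kappa_g\triangleq\bar\kappa^{1/g}\,\bar\kappa_{\max}^{1-1/g},\tag3$$

with a subpolynomial loss when $g=3$. We also prove that, once $D$ is at least polylogarithmic, no protocol with the same bandwidth improves on (3) by more than polylogarithmic factors in the worst case.

Thus all three condition numbers govern communication, and the geometry of the network decides how they combine. On a planar grid the relevant quantity is the geometric mean $\sqrt{\bar\kappa\bar\kappa_{\max}}$.

Our method transmits raw samples and uses the topology, so it lies outside the black-box model. We optimize communication only and claim no improvement in local computation.

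## 2. Preliminaries and Related Work

We first specify the problem class and the protocols, and then compare with earlier results.

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants that depend at most on $g$.

**Assumption 2.1.** The loss $\phi$ is known to all nodes. It is convex and $1$-smooth in its first argument.

The smoothness parameters are then

$$L_{i,j}=\mu+\|a_{i,j}\|^2,\qquad L=\mu+\Big\|\frac1{mn}\sum_{i,j}a_{i,j}a_{i,j}^\top\Big\|.$$

**Assumption 2.2.** For known numbers $2\le\kappa\le\bar\kappa\le\bar\kappa_{\max}\le m\bar\kappa$, we have

$$\frac L\mu\le\kappa,\qquad\frac1{mn}\sum_{i,j}\frac{L_{i,j}}\mu\le\bar\kappa,\qquad\max_i\frac1n\sum_j\frac{L_{i,j}}\mu\le\bar\kappa_{\max}.$$

**Assumption 2.3.** The word size is an integer $w\ge C_0\log(m\bar\kappa_{\max})$, for a large constant $C_0$. All data entries are multiples of $2^{-w}$ in $[-2^w,2^w]$. The numbers $n$, $d$, $\mu$, $1/\mu$ and $|\phi'(0,b_{i,j})|$ are at most $2^w$. The accuracy satisfies $\epsilon\in[2^{-w},1]$.

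The notations $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $w$. For the usual logarithmic word size these are polylogarithmic factors, including $\log(1/\epsilon)$.

**Definition 2.4.** In each round of a *protocol*, every node broadcasts at most $dw$ bits to its neighbors. Nodes know the network, share randomness, and compute arbitrary functions of their own data and received messages. A protocol solves an instance if, with probability at least $2/3$, every node outputs a point within distance $\epsilon$ of the minimizer $x^*$.

We let $\mathsf T$ be the least number of rounds that suffices, for every admissible $(d,n,\mu)$, to solve all instances satisfying the assumptions.

The *grid* is $\{1,\dots,D\}^g$ with nearest-neighbor edges, where $D$ is a power of two and $m=D^g$. For a general network, $D$ denotes the diameter.

**Remark 2.5.** Call $\tau_i=\sum_j\|a_{i,j}\|^2/(mn\mu)$ the *weight* of node $i$. The last two conditions in Assumption 2.2 read $1+\sum_i\tau_i\le\bar\kappa$ and $1+m\max_i\tau_i\le\bar\kappa_{\max}$. Define

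$$m_{\rm e}\triangleq\frac{m\bar\kappa}{\bar\kappa_{\max}},\qquad\chi\triangleq m_{\rm e}^{1-1/g},\qquad\text{so that}\qquad\frac{\bar\kappa}{\chi D}=\frac{\kappa_g}m.\tag4$$

A total weight of order $\bar\kappa$ must occupy at least about $m_{\rm e}$ nodes, and a cube of that many nodes has surface about $\chi$. This surface limits the rate at which samples can leave the cube.

### 2.2. Related Work

Scaman et al. (2017), Hendrikx et al. (2021), Ye et al. (2023) and Liu et al. (2024) developed the black-box theory. Kovalev et al. (2026) and Yarmoshik & Klimenko (2026) show that working with the global condition number costs an extra logarithm in that model. Tyurin (2026) gives cut-based bounds under limited bandwidth for stochastic nonconvex problems and zero-respecting methods. These lower bounds all restrict the form of the algorithm.

The closest upper bound is due to Jin et al. (2025). They minimize a finite sum with $\tilde{\mathcal O}(\sqrt\lambda)$ full gradients and $\tilde{\mathcal O}(\bar\kappa/\lambda)$ reusable samples. Sending those samples to one node gives the second row of Table 1, which is the best bound we can derive from earlier work. On a grid, one node receives only $\mathcal O(1)$ vectors per round. Our recursion removes this bottleneck.

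We build on several known ideas:

- the inner step is a subsampled form of DANE (Shamir et al., 2014), analyzed by stability (Bousquet & Elisseeff, 2002);
- the outer loop is the accelerated proximal point method (Frostig et al., 2015);
- we justify sample reuse by random rounding (Saks & Zhou, 1999), where Jin et al. use additive noise;
- the recursion resembles the preconditioning chains of Spielman & Teng (2014);
- the routing follows Valiant & Brebner (1981) and Maggs et al. (1997).

*Table 1. Upper bounds on the number of rounds on the grid, omitting powers of $w$.*

| Method | Components | # Communication |
|---|---|---|
| Mudag (Ye et al., 2023), CESAR (Liu et al., 2024) | general | $D\sqrt\kappa$ |
| Jin et al. (2025), run at one node | form (2) | $D\,(1+(\bar\kappa/D)^{1/3})$ |
| Theorem 3.4, $g\le2$ | form (2) | $D\,(1+(\kappa_g/m)^{1/3})$ |
| Theorem 3.4, $g=3$ | form (2) | $D\,(1+(\kappa_3/m)^{1/3})\,e^{\mathcal O(\sqrt{\log m\log w})}$ |

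Lower bounds for unrestricted protocols go back to Tsitsiklis & Luo (1987); see also Vempala et al. (2020) and Ghadiri et al. (2024). Those results do not give round bounds that are polynomial in the condition number. Such bounds are known for structured algorithms (Arjevani & Shamir, 2015) and for matrix-vector queries (Braverman et al., 2020).

Our lower bound borrows density restoration from lifting theorems (Göös et al., 2017), the use of group products to hide information (Gowers & Viola, 2019), and the cyclic linear system of Harrow et al. (2009). We prove the versions we need.

## 3. The Algorithm and Main Results

This section describes the multilevel method and bounds its communication.

### 3.1. The Algorithm

A *data set* is a finite sum $h(x)=\sum_kc_k\phi(a_k^\top x,b_k)$ over samples with $a_k\ne0$, where $c_k>0$ and the weights $c_k\|a_k\|^2$ total at most $\bar\kappa$.

A *draw* from $h$ picks a term with probability equal to its weight divided by $\bar\kappa$, and rescales it to weight $\bar\kappa$. With the remaining probability it returns the zero function. A draw is therefore convex and $\bar\kappa$-smooth, and its expectation is $h$.

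Let $h^0$ be the data set of all nonzero samples, with $c_k=1/(mn\mu)$. Define

$$\operatorname{prox}_{h,\lambda}(u)=\arg\min_x\Big\{h(x)+\frac\lambda2\|x-u\|^2\Big\},\qquad\text{so that}\qquad x^*=\operatorname{prox}_{h^0,1}(0).$$

Fix a depth $1\le H\le w$ and numbers $1=\lambda_0\le\dots\le\lambda_H\le\bar\kappa$. For a large constant $C_1$, put

$$\Gamma=2^{C_1w},\qquad\xi_\ell=\Gamma^{-(\ell+1)^2},\qquad S=\lceil3\ln(1/\xi_w)\rceil=\mathcal O(w^3),\qquad r_\ell=\lceil20\bar\kappa/\lambda_\ell\rceil.$$

We generate a tree of data sets once, before optimizing. Its root is $h^0$. Each data set $h$ at level $\ell<H$ has $S$ independent children $h_1,\dots,h_S$. Each child is the sum of $r_{\ell+1}$ independent draws from $h$, divided by $r_{\ell+1}+1$.

One node, the *leader*, runs Algorithm 1. It stores the level-$H$ data sets and obtains other gradients from the network. We write $[u]=1+\|u\|$. The approximate gradient $\tilde\nabla h(z)$ is a deterministic function of $(h,z)$ with error at most $\xi_w[z]$.

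> **Algorithm 1** $\mathrm{Prox}(h,u)$, for a data set $h$ at level $\ell$
>
> 1. If $\ell=H$, return $\operatorname{prox}_{h,\lambda_H}(u)$.
> 2. Set $\lambda=\lambda_{\ell+1}$, $\alpha=\lambda_\ell/\lambda$ and $x_0=y_0=0$.
> 3. For $k=1,\dots,\lceil S/\sqrt\alpha\rceil$:
>    - Set $v=\alpha u+(1-\alpha)y_{k-1}$ and $z_0=0$.
>    - For $s=1,\dots,S$, set $z_s=\mathrm{Prox}\big(h_s,\ v+(\tilde\nabla h_s(z_{s-1})-\tilde\nabla h(z_{s-1}))/\lambda\big)$.
>    - Round $z_S$ to the nearest point $x_k$ of a cubic lattice with spacing $\xi_\ell[u]/\Gamma$ and a fresh uniform shift.
>    - Set $y_k=x_k+\frac{1-\sqrt\alpha}{1+\sqrt\alpha}(x_k-x_{k-1})$.
> 4. Return the last $x_k$.

On the grid, the leader is the corner $(1,\dots,1)$, and level $\ell$ is stored in a corner cube $Q_\ell=\{1,\dots,\rho_\ell\}^g$. Deeper levels are used more often, but they have fewer samples and are closer to the leader.

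### 3.2. The Complexity Analysis

Assumptions 2.1–2.3 are in force throughout.

#### 3.2.1. Convergence Analysis

One exact inner step reduces the error by a constant factor.

**Lemma 3.1.** *Let $h$ be a data set, $0<\lambda\le\bar\kappa$ and $r\ge20\bar\kappa/\lambda$. Let $\hat h$ be the sum of $r$ independent draws from $h$, divided by $r+1$. For fixed $v$ and $z$, put $F=h+\frac\lambda2\|\cdot-v\|^2$ and*

$$z^+=\operatorname{prox}_{\hat h,\lambda}\big(v+(\nabla\hat h(z)-\nabla h(z))/\lambda\big).$$

*Then $\mathbb E[F(z^+)-\min F]\le\frac14(F(z)-\min F)$.*

The lemma requires $(v,z)$ to be independent of the draws. The rounding step lets us apply it although the same tree is used in all iterations.

**Theorem 3.2.** *With probability at least $1-1/\Gamma$, the call $\mathrm{Prox}(h^0,0)$ returns a point within $1/\Gamma$ of $x^*$. It makes at most $(2S^2)^\ell\sqrt{\lambda_\ell}$ calls at level $\ell$.*

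#### 3.2.2. Upper Complexity Bounds

We next bound the cost of moving the samples.

**Lemma 3.3.** *On the grid, fix integers $D=\rho_0\ge\dots\ge\rho_H=1$. With probability at least $0.9$, the tree can be generated, and each level $\ell$ placed in $Q_\ell$, in a number of rounds bounded by*

$$\tilde{\mathcal O}\Big(D+\frac{Sr_1}\chi+\sum_{\ell=1}^H\frac{S^\ell r_\ell}{\rho_\ell^{g-1}}\Big).$$

Balancing this cost against the gradient evaluations gives the main upper bound.

**Theorem 3.4.** *On the grid with $g\in\{1,2\}$, for every loss satisfying Assumption 2.1,*

$$\mathsf T=\tilde{\mathcal O}\Big(D\min\big\{\sqrt\kappa,\ 1+(\kappa_g/m)^{1/3}\big\}\Big).$$

*For $g=3$, the same holds with an additional factor $\exp(\mathcal O(\sqrt{\log m\log w}))$.*

For every fixed $\eta>0$, the additional factor is $\tilde{\mathcal O}(m^\eta)$. Depth $H=1$ recovers the consequence of Jin et al. (2025) mentioned above.

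**Proposition 3.5.** *On every connected network, $\mathsf T=\tilde{\mathcal O}(D\min\{\sqrt\kappa,\,1+(\bar\kappa/D)^{1/3}\})$.*

## 4. The Lower Bounds and Discussion

In this section $\phi$ is either $\frac12(t-b)^2$ or $\ln(1+e^{-bt})$, and $p=200w^2$. We first give a bound for arbitrary networks in terms of volume, surface and distance.

**Theorem 4.1.** *The complexity $\mathsf T$ is at least the diameter of the network. Suppose further that $\mathcal V_1,\dots,\mathcal V_{2p}$ are disjoint node sets that do not cover the network, and that for positive integers $M,\chi',\Delta$:*

- *each set has $M$ nodes, of which at most $\chi'$ have a neighbor outside that set;*
- *the first $p$ sets are at distance at least $\Delta$ from the last $p$ sets.*

*Then, with $\tau=\min\{\bar\kappa,\,M\bar\kappa_{\max}/m\}$,*

$$\mathsf T=\tilde\Omega\Big(\Delta\min\Big\{\sqrt\kappa,\ \Big(\frac\tau{\chi'\Delta}\Big)^{1/3}\Big\}\Big).$$

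**Corollary 4.2.** *On the grid of any fixed dimension $g$ with $D\ge600w^2$,*

$$\mathsf T=\tilde\Omega\Big(D\min\big\{\sqrt\kappa,\ 1+(\kappa_g/m)^{1/3}\big\}\Big).$$

**Corollary 4.3.** *On every connected network with $m>400w^2$, if $\bar\kappa_{\max}=m\bar\kappa$, then*

$$\mathsf T=\tilde\Omega\Big(D\min\big\{\sqrt\kappa,\ 1+(\bar\kappa/D)^{1/3}\big\}\Big).$$

Corollary 4.2 matches Theorem 3.4 for all values of the three condition numbers. Corollary 4.3 shows that Proposition 3.5 is near-optimal when the weight may sit on a few nodes. Both hold already for $\epsilon=1$.

*Table 2. Optimal rounds on grids with $D\ge600w^2$, when $\kappa=\bar\kappa\ge m$. The factors hidden in Theorem 3.4 are omitted. The bound for CESAR is $D\sqrt{\bar\kappa}$ in every case.*

| Network | Balanced: $\bar\kappa_{\max}=\bar\kappa$ | Concentrated: $\bar\kappa_{\max}=m\bar\kappa$ |
|---|---|---|
| path | $(\bar\kappa D^2)^{1/3}$ | $(\bar\kappa D^2)^{1/3}$ |
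| planar grid | $(\bar\kappa D)^{1/3}$ | $(\bar\kappa D^2)^{1/3}$ |
| three-dimensional grid | $\bar\kappa^{1/3}$ | $(\bar\kappa D^2)^{1/3}$ |

Liu et al. (2024) ask whether the gap between $\bar\kappa$ and $\bar\kappa_{\max}$ can be closed in their oracle complexity. Table 2 answers the analogous question for the communication of linear models in the negative. The two columns differ by a factor $m^{1/6}$ in the plane and $m^{2/9}$ in three dimensions. For balanced data in three dimensions, the cost is essentially $D+\bar\kappa^{1/3}$, so the effects of the network and of the conditioning add instead of multiplying.

The lower bounds concern the worst data dimension. The hard instance has $d$ equal to $\chi'$ times the stated number of rounds, up to powers of $w$. Other dimensions may be easier.

## 5. Conclusion

We have determined the worst-case communication complexity of regularized linear models on sufficiently large grids of dimension at most three, up to the factors stated in Theorem 3.4. The hidden powers of $w$ are large, so the algorithm shows what is possible and is not a practical proposal. For $g\ge4$ the lower bound remains valid, but we do not know whether it is tight. Removing the subpolynomial factor for $g=3$ is also open.

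## Appendix Outlines

- Appendix A proves the convergence results of Section 3.2.1.
- Appendix B proves the communication upper bounds of Section 3.2.2.
- Appendix C proves a lower bound for players who write on a shared blackboard.
- Appendix D transfers that bound to networks and proves the results of Section 4.

## A. The Proofs in Section 3.2.1

### A.1. The Proof of Lemma 3.1

If $\psi\ge0$ is $L'$-smooth, then $\|\nabla\psi\|^2\le2L'\psi$. Hence $\sqrt\psi$ is $\sqrt{L'/2}$-Lipschitz, and

$$\psi(y)\le2\psi(x)+L'\|x-y\|^2.\tag5$$

Number the draws $1,\dots,r$ and add an independent draw numbered $0$. Let $B_k$ be the Bregman divergence of draw $k$. The point $z^+$ minimizes

$$\hat F(x)=\frac1{r+1}\sum_{k=1}^rB_k(x,z)+\langle\nabla h(z),x\rangle+\frac\lambda2\|x-v\|^2.$$

Let $\check z$ minimize $\check F=\hat F+B_0(\cdot,z)/(r+1)$, and let $z^*$ minimize $F$. Put

$$e_k=B_k(\cdot,z^*),\qquad e=\mathbb Ee_k,\qquad\psi=e_0+\frac\lambda2\|\cdot-z^*\|^2,\qquad\theta=\frac{\bar\kappa}{(r+1)\lambda}\le\frac1{20}.$$

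Then $F-\min F=e+\frac\lambda2\|\cdot-z^*\|^2$.

The vector $\zeta=\nabla\check F(z^*)=\nabla e(z)-\frac1{r+1}\sum_{k=0}^r\nabla e_k(z)$ is an average of independent centered vectors. Thus $\mathbb E\|\zeta\|^2\le2\bar\kappa e(z)/(r+1)$.

From $\check F(\check z)\le\check F(z^*)$ and $\|\check z-z^*\|\le\|\zeta\|/\lambda$ we get

$$\frac1{r+1}\sum_{k=0}^re_k(\check z)+\frac\lambda2\|\check z-z^*\|^2\le\frac{\|\zeta\|^2}\lambda.$$

By exchangeability, $\mathbb E\psi(\check z)\le2\theta e(z)$.

Strong convexity of $\hat F$ gives $\|z^+-\check z\|\le\|\nabla e_0(\check z)-\nabla e_0(z)\|/((r+1)\lambda)$. Therefore

$$\mathbb E\|z^+-\check z\|^2\le4(1+2\theta)\theta^2e(z)/\bar\kappa.$$

Finally, $z^+$ is independent of draw $0$, and $\psi$ is $2\bar\kappa$-smooth. By (5),

$$\mathbb E[F(z^+)-\min F]=\mathbb E\psi(z^+)\le\big(4\theta+8(1+2\theta)\theta^2\big)e(z)\le\tfrac14(F(z)-\min F).\qquad\square$$

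### A.2. The Proof of Theorem 3.2

We use the following consequence of Schmidt et al. (2011, Proposition 4).

**Lemma A.1.** *Let $F$ be $L'$-smooth and $\alpha L'$-strongly convex, with minimizer $x_F$. Let $y_0=x_0$, and suppose*

$$\|x_k-(y_{k-1}-\nabla F(y_{k-1})/L')\|\le\eta,\qquad y_k=x_k+\tfrac{1-\sqrt\alpha}{1+\sqrt\alpha}(x_k-x_{k-1}).$$

*Then $\|x_k-x_F\|\le C\alpha^{-3/2}\big(e^{-k\sqrt\alpha/2}\|x_0-x_F\|+\eta\big)$.*

Each call at level $\ell$ makes at most $2S^2\sqrt{\lambda_{\ell+1}/\lambda_\ell}$ calls at level $\ell+1$. This gives the count in the theorem.

For the accuracy, put $\pi_\ell=\Gamma^{-(\ell+1)}$. We prove by downward induction that, for each fixed data set $h$ at level $\ell$ and each fixed $u$,

$$\mathbb P\big(\|\mathrm{Prox}(h,u)-\operatorname{prox}_{h,\lambda_\ell}(u)\|>\xi_\ell[u]\big)\le\pi_\ell.\tag6$$

The probability is over the subtree of $h$ and the shifts. The case $\ell=H$ is trivial, and the case $\ell=0$ is the theorem.

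Write $\lesssim$ for an inequality up to a factor $2^{\mathcal O(w)}$ that is independent of $C_1$. We have $S\le2^w$, since $C_0$ is large. Nonzero features have norm at least $2^{-w}$, so $\|\nabla h(0)\|\lesssim1$ for every data set. Thus $\|\operatorname{prox}_{h,\lambda}(u)\|\lesssim[u]$ for all $\lambda\ge1$.

*The inner loop for a fixed $v$.* Let $F=h+\frac\lambda2\|\cdot-v\|^2$ have minimizer $z^*$, and put $N=\sqrt{F-\min F}$. Then $N$ is $\sqrt{\bar\kappa}$-Lipschitz and $\|z-z^*\|\le\sqrt2N(z)$.

Let $\Omega_s$ be the event that the first $s$ child calls meet the accuracy in (6). The point $z_{s-1}$ is independent of $h_s$ and its subtree. Conditioning on $h_s$ and using the induction hypothesis gives $\mathbb P(\Omega_S^c)\le S\pi_{\ell+1}$.

Proximal maps are nonexpansive. So on $\Omega_s$, the distance from $z_s$ to the exact step of Lemma 3.1 is $\lesssim\xi_{\ell+1}([v]+N(z_{s-1}))$. For large $C_1$, Lemma 3.1 and Jensen's inequality give

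$$\mathbb E[N(z_s)\mathbf 1_{\Omega_s}]\le\tfrac23\mathbb E[N(z_{s-1})\mathbf 1_{\Omega_{s-1}}]+2^{\mathcal O(w)}\xi_{\ell+1}[v].$$

Since $(2/3)^S\le\xi_w$, we conclude that

$$\mathbb E\big[\|z_S-z^*\|\mathbf 1_{\Omega_S}\big]\lesssim\xi_{\ell+1}[v].\tag7$$

*The ideal run.* Run the outer loop with the same shifts, but replace each $z_S$ by $\operatorname{prox}_{h,\lambda}(v)$. This run does not depend on the subtree.

If $\alpha<1$, the map $y\mapsto\operatorname{prox}_{h,\lambda}(\alpha u+(1-\alpha)y)$ is the gradient step for the Moreau envelope

$$y\mapsto\min_x\Big\{h(x)+\frac{\lambda_\ell}2\|x-u\|^2+\frac{\lambda-\lambda_\ell}2\|x-y\|^2\Big\}.$$

This function is $(\lambda-\lambda_\ell)$-smooth and $\alpha(\lambda-\lambda_\ell)$-strongly convex, and its minimizer is $\operatorname{prox}_{h,\lambda_\ell}(u)$.

By Lemma A.1, every ideal $v$ satisfies $[v]\lesssim[u]$. The ideal output has error $\lesssim(e^{-S/2}+\xi_\ell/\Gamma)[u]$, which is at most $\xi_\ell[u]$ for large $C_1$. If $\alpha=1$, both statements are immediate.

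*Comparison of the runs.* A randomly shifted lattice of spacing $\eta$ rounds $z$ and $z'$ differently with probability at most $\sqrt d\|z-z'\|/\eta$. Apply the inner loop to the $k$-th ideal value of $v$. By (7), its rounded output differs from the ideal $x_k$ with probability

$$\lesssim\pi_{\ell+1}+\Gamma\xi_{\ell+1}/\xi_\ell\le2\pi_\ell/\Gamma.$$

There are $\lesssim1$ values of $k$. For large $C_1$, no difference occurs with probability at least $1-\pi_\ell$. On that event the actual and ideal runs coincide, by induction on $k$. This proves (6). $\square$

## B. The Proofs in Section 3.2.2

We treat any message of $d\cdot w^{\mathcal O(1)}$ bits as one round, which changes only the hidden factors.

To compute $\tilde\nabla h(z)$, the leader sends $z$ down a breadth-first tree of the region that stores $h$. It uses a common exponent and $\mathcal O(w^3)$ bits per coordinate. The gradient of each term is rounded separately on a common scale, and the results are added exactly on the way back. The result depends only on $(h,z)$.

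The algorithm has $2^{\mathcal O(w^2)}$ steps, and each multiplies magnitudes by at most $2^{\mathcal O(w)}$. So the exponent needs $\mathcal O(w^2)$ bits. A gradient on $Q_\ell$ therefore costs $\mathcal O(\rho_\ell)$ rounds.

Applying Lemma A.1 directly to $f$ gives $\mathsf T=\tilde{\mathcal O}(D\sqrt\kappa)$ on every network. It remains to prove the second term of each minimum.

### B.1. The Proof of Lemma 3.3

Each nonzero draw is a packet containing its sample and its index in the tree. These determine its coefficient.

In a *move*, packets travel inside a cube of side $\rho$, correcting one coordinate at a time. Greedy forwarding of $k$ packets along shortest paths of length at most $\rho$ takes at most $\rho+k$ steps (Mansour & Patt-Shamir, 1993). A move therefore takes $\mathcal O(\rho+k)$ rounds if no axis-parallel line is used by more than $k$ packets.

Suppose the start and the destination of a packet are independent and uniform in cubes of sides $\rho'$ and $\rho''$. A line fixes $g-1$ coordinates, so the packet uses a given line with probability at most $\min\{\rho',\rho''\}^{-(g-1)}$.

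*Level one.* The nodes compute prefix sums of their weights along a spanning tree in $\mathcal O(D)$ rounds. Shared uniform numbers in $[0,\bar\kappa]$ then specify the $Sr_1$ draws. A given node is the source of a draw with probability $\tau_i/\bar\kappa\le1/m_{\rm e}$.

For $k=1,\dots,\log_2D$, move each packet to a fresh uniform node of the dyadic cube of side $2^k$ that contains its source. In move $k$, a draw uses a given line of a given cube with probability at most

$$\min\{1,\,2^{kg}/m_{\rm e}\}\cdot2^{-(k-1)(g-1)}\le2^{g-1}/\chi.$$

Here we used $\min\{1,t\}\le t^{1-1/g}$. The draws are independent, so by Chernoff's bound every line carries $\tilde{\mathcal O}(1+Sr_1/\chi)$ packets.

The packets are now uniform on the grid. One more move sends them to fresh uniform nodes of $Q_1$, with line loads $\tilde{\mathcal O}(1+Sr_1/\rho_1^{g-1})$.

*Deeper levels.* For $\ell\ge1$, a draw from a level-$\ell$ data set picks one of $r_\ell+1$ slots uniformly, by shared randomness. Empty slots give the zero function. Since $r_{\ell+1}\le r_\ell$, Chernoff's bound shows that each term is copied $\tilde{\mathcal O}(1)$ times. Send every copy to a fresh uniform node of $Q_{\ell+1}$.

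Conditionally on the tree, different parent terms contribute independently to the load of a line, and each contributes $\tilde{\mathcal O}(1)$. So all line loads are $\tilde{\mathcal O}(1+S^{\ell+1}r_{\ell+1}/\rho_{\ell+1}^{g-1})$.

We used $2^{\mathcal O(w^2)}$ Chernoff bounds. Slack polynomial in $w$ makes their total failure probability at most $0.1$. Summing over the moves proves the lemma. $\square$

### B.2. The Proof of Theorem 3.4

Put $K=1+(\kappa_g/m)^{1/3}$. By (4), we have $\bar\kappa\le K^3\chi D\le K^3D^g$. For a power of two $\Lambda\ge2$, set

$$H=\lceil\log_\Lambda D\rceil,\qquad\rho_\ell=\max\{1,D\Lambda^{-\ell}\},\qquad\lambda_{\ell+1}=\min\{\bar\kappa,\,K^2\Lambda^{(g+1)\ell/2}\}.$$

Each call at level $\ell+1$ needs two gradients on $Q_\ell$. By Theorem 3.2, their total cost is at most a constant times

$$\rho_\ell(2S^2)^{\ell+1}\sqrt{\lambda_{\ell+1}}\le DK(2S^2)^{\ell+1}\Lambda^{-(3-g)\ell/4}.$$

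Next, $r_{\ell+1}\le21+20\bar\kappa K^{-2}\Lambda^{-(g+1)\ell/2}$. This gives $r_1/\chi=\mathcal O(DK)$ and

$$\frac{S^{\ell+1}r_{\ell+1}}{\rho_{\ell+1}^{g-1}}\le21S^{\ell+1}\big(1+DK\Lambda^{g-1}\Lambda^{-(3-g)\ell/2}\big).$$

Including the final broadcast, the number of rounds is

$$\tilde{\mathcal O}\Big(S^H+DK\Lambda^2\sum_{\ell<H}\big(2S^2\Lambda^{-(3-g)/4}\big)^\ell\Big).$$

For $g\le2$, take the least admissible $\Lambda\ge(2S^2)^4$. Every summand is then at most one and $S^H\le\Lambda D$, so the total is $\tilde{\mathcal O}(DK)$.

For $g=3$, take $\log_2\Lambda=\lceil\sqrt{\log_2D\cdot\log_2(2S^2)}\rceil$. This gives the stated additional factor. In both cases the success probability is at least $0.9-1/\Gamma$. $\square$

### B.3. The Proof of Proposition 3.5

Take $H=1$, $K=1+(\bar\kappa/D)^{1/3}$ and $\lambda_1=\min\{\bar\kappa,K^2\}$. Then $r_1=\mathcal O(DK)$.

To make one draw, each node picks a local sample in proportion to weight. Going up a breadth-first tree, each node selects among its own candidate and those of its children, in proportion to the total weights they represent. It forwards the winner and the combined weight. The leader keeps the result with probability $\sum_i\tau_i/\bar\kappa$.

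Pipelining delivers all $Sr_1$ draws in $\mathcal O(D+Sr_1)$ rounds. The gradients cost $\tilde{\mathcal O}(DK)$ rounds by Theorem 3.2. $\square$

## C. A Lower Bound on the Blackboard

Recall that $p=200w^2$, and let $q\le2^w$. Players $1,\dots,2p$ hold independent Haar matrices $U_i\in\mathrm U(q)$. Put

$$A=U_p\cdots U_1,\qquad B=U_{2p}\cdots U_{p+1},\qquad G=BA.$$

For $\omega=1-1/K$, $\varrho\in[0,1]$ and the first basis vector $e$, define

$$y=\varrho(I-\omega^2G)^{-1}e-(I-\omega^2G^*)^{-1}e+e.\tag8$$

The players write bits on a blackboard according to a fixed schedule. A *phase* is an interval in which only one of the two groups $\{1,\dots,p\}$ and $\{p+1,\dots,2p\}$ writes.

**Proposition C.1.** *There are constants $c_0,K_0>0$ with the following property. Let $K_0\le K\le c_0q/w^9$. Suppose a protocol writes at most $c_0q^2/w^4$ bits, and the blackboard determines $\hat y$ with $\mathbb P(\|\hat y-y\|\le10)\ge1-c_0$. Then the protocol has at least $c_0K$ phases.*

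The proof has three parts. A product of sufficiently unpredictable unitary matrices imitates a Haar matrix (C.2). Extra revelations keep the unknown parts of the $U_i$ unpredictable (C.3). Under this condition, each phase reduces the variance of $y$ by only $\mathcal O(1)$, whereas the initial variance is of order $K$ (C.4).

### C.1. Standard Facts

Let $\mathrm{KL}(V)$ be the relative entropy of the law of $V\in\mathrm U(N)$ with respect to Haar measure.

**(F1)** Haar measure on $\mathrm U(N)$ satisfies a logarithmic Sobolev inequality with constant $\mathcal O(1/N)$ in the Frobenius metric (Meckes & Meckes, 2013). Hence $\operatorname{Var}F\le(C/N)\mathbb E\|\nabla F\|_F^2$. Also, any random $V\in\mathrm U(N)$ can be coupled with a Haar matrix $\tilde V$ so that $\mathbb E\|V-\tilde V\|_F\le\sqrt{C\,\mathrm{KL}(V)/N}$ (Bobkov & Götze, 1999).

**(F2)** An $L'$-Lipschitz function on the unit sphere of $\mathbb C^N$ exceeds its mean by $t$ with probability at most $e^{-(2N-1)t^2/(2L'^2)}$ (Ledoux, 2001).

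**(F3)** For Haar $G\in\mathrm U(q)$ and $j\ge1$, we have $\mathbb E|\operatorname{tr}G^j|^2=\min\{j,q\}$ (Diaconis & Evans, 2001).

**(F4)** Write $\Pi_{a,b}(V)=V^{\otimes a}\otimes\bar V^{\otimes b}$ for $a+b\le N$. Let $\mathcal H_{a,b}$ be the invariant subspace of *traceless* tensors, those killed by every contraction of a plain index with a conjugate index. Every irreducible constituent of $\Pi_{a,b}$ occurs in some $\mathcal H_{a-k,b-k}$. In the highest weight of a constituent of $\mathcal H_{a,b}$, the positive entries sum to $a$ and the negative entries sum to $-b$ (Benkart et al., 1994).

Such a highest weight dominates $(1^a,0,\dots,0,(-1)^b)$. All permutations of that vector are therefore weights, and the constituent has dimension at least $\binom N{a+b}$. Schur orthogonality gives, for Haar $\tilde V$ and $\varphi,\psi\in\mathcal H_{a,b}$,

$$\mathbb E|\langle\psi,\Pi_{a,b}(\tilde V)\varphi\rangle|^2\le\|\psi\|^2\|\varphi\|^2\Big/\binom N{a+b}.\tag9$$

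### C.2. Products of Spread Matrices

Put $\delta=(200w)^{-4}$ and $J=\lfloor\delta^2q\rfloor$, and let $q/2\le N\le q$.

Call $Y\in\mathbb C^{N\times N}$ *small* if $\|Y\|\le2$ and $\|Y\|_F^2\le\delta N$. Call a random $V\in\mathrm U(N)$ *spread* if

$$\mathbb P(\|YVx\|>8\sqrt\delta)\le e^{-\delta q}\quad\text{for every unit vector }x\text{ and every small }Y.\tag{10}$$

For Haar $V$, this probability is at most $e^{-3\delta q}$ by (F2).

**Lemma C.2.** *There is a constant $0<c_1\le1/400$ with the following property. Let $V_1,\dots,V_p$ be independent and spread, with $\mathrm{KL}(V_i)\le c_1\delta q^2$. Let $F$ be a polynomial of degree at most $J$ in the matrix entries and their conjugates. Then*

$$\Big|\mathbb EF(V_p\cdots V_1)-\int F\,d\mathrm{Haar}\Big|\le q^{-20}\sup_{\mathrm U(N)}|F|.$$

*Proof.* **Step 1: tensor moments.** Let $V$ be spread, let $Y$ be small and fixed, and put $\Xi=V^*Y^*YV$. For $1\le s\le J$ we have $e^{-\delta q}\le\delta^s$. So (10) gives, for every unit $x$,

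$$\mathbb E\|\Xi x\|^s\le2^s\big((8\sqrt\delta)^s+2^se^{-\delta q}\big)\le(32\sqrt\delta)^s.$$

Let $a+b=s$ and take independent copies $\Xi_1,\dots,\Xi_k$. The operator $\mathbb E\Pi_{a,b}(\Xi)$ is Hermitian, so

$$\|\mathbb E\Pi_{a,b}(\Xi)\|^k=\|\mathbb E\Pi_{a,b}(\Xi_k\cdots\Xi_1)\|\le\mathbb E\|\Xi_k\cdots\Xi_1\|^s\le N^{s/2+1}(32\sqrt\delta)^{sk}.$$

The last step bounds the operator norm by $\sqrt N$ times the largest column norm, and applies the vector estimate $k$ times to each column. Letting $k\to\infty$ yields

$$\|\mathbb E\Pi_{a,b}(\Xi)\|\le(32\sqrt\delta)^s.\tag{11}$$

**Step 2: one pair of factors.** Let $V$ be spread and independent of a pair of unitary matrices $(V',\tilde V)$. Suppose that $Y=V'-\tilde V$ is always small, and that $\tilde V$ has density at most $2$. For $1\le j=a+b\le J$, we claim

$$\big\|\mathbb E\Pi_{a,b}(V'V)|_{\mathcal H_{a,b}}\big\|\le e^{-j/w}.\tag{12}$$

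Fix unit $\varphi,\psi\in\mathcal H_{a,b}$ and put $\varphi'=\Pi_{a,b}(V)\varphi$. Expand $\langle\psi,\Pi_{a,b}(\tilde V+Y)\varphi'\rangle$ according to the set $\mathcal S$ of tensor positions that receive $Y$ or $\bar Y$. Let $s=|\mathcal S|$.

*Terms with $s>j/w$.* The squared modulus of such a term is at most the quadratic form at $\varphi$ of the operator that applies $\Xi$ or $\bar\Xi$ in the positions $\mathcal S$. By (11), its expected modulus is at most $(6\delta^{1/4})^s$. Since $\binom js\le(ew)^s$, these terms contribute at most

$$\sum_{s>j/w}12^{-s}\le\tfrac14e^{-j/w}.$$

*Terms with $s\le j/w$.* Fix the indices in $\mathcal S$ to obtain slices $\psi_\alpha$ and $\varphi'_\beta$. They are traceless and independent of $\tilde V$. By Cauchy–Schwarz, the term has modulus at most

$$\|Y\|_F^s\Big(\sum_{\alpha,\beta}|\langle\psi_\alpha,\Pi(\tilde V)\varphi'_\beta\rangle|^2\Big)^{1/2},$$

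where $\Pi$ acts on the other $j-s\ge j/2$ positions. Here $\|Y\|_F^s\le q^{s/2}\le e^{j/2}$. By (9), the sum has expectation at most $2/\binom N{j-s}\le2(2\delta^2)^{j/2}$. There are at most $2^j$ such terms, so they contribute at most $(6\sqrt\delta)^j\le\frac12e^{-j}$. This proves (12).

**Step 3: all factors.** Couple each $V_{2i}$ with a Haar matrix by (F1), independently for different $i$. For small $c_1$, Markov's inequality shows that the difference is small with probability at least $1/2$. Call the pair $(V_{2i-1},V_{2i})$ successful in that case. By Hoeffding's inequality, at least $p/8$ pairs succeed, except with probability $e^{-p/16}$.

Condition on any such pattern of successes. The pairs remain independent, and each successful pair satisfies the hypotheses of Step 2. The averaged operators of the other pairs are contractions. So for every constituent $\pi$ of $\mathcal H_{a,b}$ with $1\le j=a+b\le J$,

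$$\|\mathbb E\pi(V_p\cdots V_1)\|\le e^{-jp/(8w)}\le q^{-25j}.$$

By (F4), we can write $F-\int F=\sum_\pi d_\pi\operatorname{tr}(\hat F(\pi)\pi(\cdot))$ over these constituents. Here $d_\pi$ is the dimension and $\|\hat F(\pi)\|\le\sup|F|$. For each $j$, the numbers $d_\pi^2$ sum to at most $(j+1)q^{2j}$. The total error is at most

$$\Big(2e^{-p/16}+\sum_{j\ge1}(j+1)q^{-23j}\Big)\sup|F|\le q^{-20}\sup|F|.\qquad\square$$

### C.3. Keeping the Matrices Spread

By averaging, we may assume that the protocol is deterministic. We analyze a *record*, which consists of the blackboard and some extra revelations. The protocol does not use these revelations.

For the first group, the record specifies subspaces $E_0,\dots,E_p$ of a common dimension $k_A$, with $U_iE_{i-1}=E_i$. It also specifies each restriction $U_i|_{E_{i-1}}$. Initially $k_A=0$. The *residual* $V_i$ is the restriction of $U_i$ to $E_{i-1}^\perp$, written in orthonormal bases of $E_{i-1}^\perp$ and $E_i^\perp$ determined by the record.

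The second group has its own subspaces, of dimension $k_B$. Every revelation will be a function of the current record and a single $U_i$. The $2p$ residuals therefore stay conditionally independent.

After each phase, repeat the following for the group that just wrote. Stop when all its residuals are spread, or when its subspaces have dimension $\lfloor q/2\rfloor$.

1. Choose $(i,x,Y)$ violating (10) under the current conditional law.
2. Reveal whether $\|YV_ix\|>8\sqrt\delta$.
3. If so, reveal $V_ix$, then $V_{i+1}V_ix$, and so on to the end of the group. Also reveal $V_{i-1}^{-1}x$, and so on to the beginning. Add $x$ and these vectors to the corresponding subspaces.

The violating pairs $(x,Y)$ form a relatively open set, so the choice can be made measurably from a fixed countable dense set. Each test succeeds with probability more than $e^{-\delta q}$, so the loop ends almost surely.

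Let $\mathcal F_t$ be the record after $t$ phases and their loops. With entropies taken under the conditional law, define

$$\Psi=\sum_{i=1}^{2p}\mathrm{KL}(V_i)+\delta q(k_A+k_B).$$

Let $\sigma$ be the first $t$ at which $\Psi>c_1\delta q^2$.

**Lemma C.3.** *If the protocol writes $Q$ bits, then $\mathbb P(\sigma<\infty)\le Q/(c_1\delta q^2)$. For $t<\sigma$, we have $k_A+k_B\le q/400$, and both groups of residuals satisfy the hypotheses of Lemma C.2.*

*Proof.* Revealing a bit increases the expected relative entropy by the entropy of that bit. Each blackboard bit thus increases $\Psi$ by at most $\ln2$ in expectation.

Consider one pass of the loop, whose test succeeds with probability $\pi>e^{-\delta q}$. The test bit has entropy at most $\pi(1+\ln(1/\pi))\le\pi(1+\delta q)$.

After a success, $V_ix$ is confined to a set of uniform measure at most $e^{-3\delta q}$. By the chain rule, revealing $V_ix$ and passing to the new residual lowers the expected relative entropy by at least $3\delta q$. By the same rule, the other revelations do not raise it. The dimension term grows by $\delta q$.

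The expected change of $\Psi$ in one pass is therefore at most $\pi(1-\delta q)\le0$. So $\Psi$ plus the number of unwritten bits is a nonnegative supermartingale that starts at $Q$. The maximal inequality gives the first claim.

If $t<\sigma$, the definition of $\Psi$ bounds the entropies and the dimensions. In particular, every loop so far stopped because all its residuals were spread. $\square$

### C.4. The Progress in One Phase

On $\mathbb C^{2q}$ define

$$\mathbf G=\begin{pmatrix}0&B\\A&0\end{pmatrix},\qquad R=(I-\omega\mathbf G)^{-1},\qquad\mathcal P=R+R^*-I=(1-\omega^2)R^*R,\qquad\mathbf e=(e,0).$$

The first blocks of $R\mathbf e$ and $R^*\mathbf e$ are the two resolvent vectors in (8).

Multiplying $G$ by a unit scalar preserves its law, so entries of different powers of $G$ are uncorrelated. Conjugation invariance and (F3) give, for $j\ge1$,

$$\mathbb E|e^*G^je|^2=\frac{q+\min\{j,q\}}{q(q+1)}\le\frac2q.$$

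Expanding $R$ as a power series, we obtain

$$\mathbb E(\mathbf e^*\mathcal P\mathbf e)^2\le1+4K/q\le C,\qquad\mathbb E(\operatorname{tr}\mathcal P)^2\le4q^2+8Kq\le Cq^2.\tag{13}$$

**Lemma C.4.** *Let $X_t$ be either $\mathbb E[R\mathbf e\mid\mathcal F_t]$ or $\mathbb E[R^*\mathbf e\mid\mathcal F_t]$. Then $\mathbb E\big[\mathbf 1_{\sigma>t}\|X_{t+1}-X_t\|^2\big]\le C$.*

*Proof.* We treat $R\mathbf e$ when the first group writes in phase $t+1$. The other cases follow by exchanging the groups or taking adjoints. The argument does not use the block in which $\mathbf e$ lies.

Fix $\mathcal F_t$ with $\sigma>t$. Write $\mathbf G=\mathbf T+Z+Z'$. Here $\mathbf T$ is the known partial isometry, and $Z,Z'$ are the residual parts of $A,B$.

Let $P$ and $P'$ project onto the initial and final spaces of $Z$, both of dimension $N=q-k_A$. Then

$$PP'=0,\qquad P\preceq I-\mathbf T^*\mathbf T,\qquad P'\preceq I-\mathbf T\mathbf T^*,\qquad\operatorname{rank}\mathbf T\le N/200.$$

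Put $R_0=(I-\omega\mathbf T)^{-1}$ and $R_1=(I-\omega(\mathbf T+Z))^{-1}$.

**Step 1: reduction to Haar residuals.** These resolvents have norm at most $K\le q$. Truncating their series at degree $\lfloor J/2\rfloor$ changes them by at most $Ke^{-J/(2K)}\le q^{-30}$, for small $c_0$.

The Haar average of a polynomial without conjugate entries is its constant term. So Lemma C.2 gives

$$\|\mathbb E[R\mid\mathcal F_t,U_1,\dots,U_p]-R_1\|\le q^{-10},\qquad\|\mathbb E[R\mid\mathcal F_t]-R_0\|\le q^{-10}.\tag{14}$$

It also shows that the conditional mean of $\|(R_1-R_0)\mathbf e\|^2$ is within $q^{-10}$ of its mean for Haar $Z$.

The record $\mathcal F_{t+1}$ is determined by $\mathcal F_t$ and $U_1,\dots,U_p$. A variance is at most the second moment about any fixed point. With Jensen's inequality, we get

$$\mathbb E[\|X_{t+1}-X_t\|^2\mid\mathcal F_t]\le1+2\,\mathbb E_{Z\sim\rm Haar}\|(R_1-R_0)\mathbf e\|^2.\tag{15}$$

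**Step 2: the Haar average.** Put $u=PR_0\mathbf e$ and $\Sigma=\omega PR_0P'$. The identity $R_1=R_0+\omega R_0ZR_1$ yields

$$(R_1-R_0)\mathbf e=\omega R_0P'\,Z(I-\Sigma Z)^{-1}u.$$

Since $PP'=0$, we have $\Sigma=\omega^2P\mathbf TR_0P'$. Hence $\operatorname{rank}\Sigma\le N/200$.

Next we show $\|\Sigma\|\le\omega$. Take $o$ in the range of $P'$, and put $z=R_0o=o+\omega\mathbf Tz$. This sum is orthogonal, so

$$\|z\|^2\le\|o\|^2+\|\mathbf Tz\|^2\le\|o\|^2+\|z\|^2-\|Pz\|^2.$$

Thus $\|Pz\|\le\|o\|$, as required.

For fixed unit vectors $x,x'$ in the initial and final spaces, $\mathbb P(|x'^*Zx|>1/4)=(15/16)^{N-1}$. Take $1/4$-nets of the unit spheres in the row and column spaces of $\Sigma$. Each has at most $9^{N/100}$ points. A union bound gives $\|\Sigma Z\Sigma\|\le1/2$, except with probability $2e^{-N/50}$.

On this event, both $(I-\Sigma Z)^{-1}$ and $(I-Z\Sigma)^{-1}$ have norm at most $4$. They always have norm at most $K$.

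For a fixed vector $v$, the function $Z\mapsto v^*Z(I-\Sigma Z)^{-1}u$ has Haar mean zero. Its differential is $v^*(I-Z\Sigma)^{-1}\,dZ\,(I-\Sigma Z)^{-1}u$. By (F1), its second moment is at most $C\|u\|^2\|v\|^2/q$. Summing over the rows of $R_0P'$ gives

$$\mathbb E_{Z\sim\rm Haar}\|(R_1-R_0)\mathbf e\|^2\le\frac Cq\,\|PR_0\mathbf e\|^2\,\|R_0P'\|_F^2.\tag{16}$$

**Step 3: bounding the two factors.** We have

$$R_0+R_0^*-I=R_0^*(I-\omega^2\mathbf T^*\mathbf T)R_0=R_0(I-\omega^2\mathbf T\mathbf T^*)R_0^*.$$

This matrix dominates both $R_0^*PR_0$ and $R_0P'R_0^*$. By (14),

$$\|PR_0\mathbf e\|^2\le1+\mathbb E[\mathbf e^*\mathcal P\mathbf e\mid\mathcal F_t],\qquad\|R_0P'\|_F^2\le1+\mathbb E[\operatorname{tr}\mathcal P\mid\mathcal F_t].$$

By Cauchy–Schwarz, Jensen's inequality and (13), the product of the right-hand sides has expectation at most $Cq$. Together with (15) and (16), this proves the lemma. $\square$

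### C.5. The Proof of Proposition C.1

Orthogonality of the powers of $G$ gives $\mathbb E\|y\|^2\ge\sum_{j\ge1}\omega^{4j}\ge cK$. Also $\|R\mathbf e\|^2=\|R^*\mathbf e\|^2\le K\,\mathbf e^*\mathcal P\mathbf e$, so (13) gives $\mathbb E\|y\|^4\le CK^2$. Hölder's inequality then yields $\mathbb E\|y\|\ge c\sqrt K$.

Suppose there are $t$ phases. Let $\hat u$ be a unit vector in the direction of $\hat y$. It is $\mathcal F_t$-measurable. By Lemma C.4, both stopped martingales satisfy $\mathbb E\|X_{t\wedge\sigma}\|^2\le1+Ct$. Hence

$$\mathbb E\big[\mathbf 1_{\sigma>t}\operatorname{Re}\langle\hat u,y\rangle\big]\le C\sqrt{t+1}.$$

When the protocol succeeds, $\operatorname{Re}\langle\hat u,y\rangle\ge\|y\|-20$. By Lemma C.3, the event that it fails or $\sigma\le t$ has probability at most $Cc_0$. By Cauchy–Schwarz, the left-hand side is therefore at least

$$c\sqrt K-20-C\sqrt{c_0K}.$$

The constants $c,C$ here do not depend on $c_0$. Choosing $c_0$ small and $K_0$ large gives $t\ge c_0K$. $\square$

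## D. The Proofs in Section 4

### D.1. The Proof of Theorem 4.1

*The diameter bound.* Take $d=n=1$, the largest power of two $\theta\le1/(6m)$, and $\mu=\theta^2$. One endpoint of a diameter holds the sample $(\theta,\pm1)$, and all other features are zero. All three condition numbers are at most $2$.

For either loss, the two minimizers have opposite signs and modulus at least $1/(3m\theta)\ge2$. The other endpoint must therefore receive information about the label.

*The hard instance.* Put

$$K=c\min\Big\{\frac{\sqrt\kappa}{w^2},\ \frac1{w^5}\Big(\frac\tau{\chi'\Delta}\Big)^{1/3}\Big\},\qquad q=\lceil Cw^9K\chi'\Delta\rceil.$$

Here $C$ is large in terms of $c_0$, and $c$ is small in terms of $C$. If $K$ is below a sufficiently large constant, the diameter bound already proves the theorem. So assume that $K$ is large. Note that $K\le c_0q/w^9$.

Let $\varrho=\omega^{1/p}$ and $\nu=(1-\varrho)^2/\varrho$, so that $(pK)^{-2}\le\nu\le1$. On $(\mathbb C^q)^{2p}$, with blocks numbered modulo $2p$, let $\mathbf U$ map block $i-1$ to block $i$ by $U_i$. Let $\mathbf e_0$ equal $e$ in block $0$ and zero elsewhere. Consider

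$$\Phi(x)=\tfrac12\|(I-\mathbf U)x-\mathbf e_0\|^2+\tfrac\nu2\|x\|^2.$$

For $|z|=1$ we have $\nu+|1-z|^2=|1-\varrho z|^2/\varrho$, and therefore

$$(1+\varrho)\frac{1-\bar z}{\nu+|1-z|^2}=\frac\varrho{1-\varrho z}-\frac1{1-\varrho\bar z}+1.$$

Apply this identity to the unitary matrix $\mathbf U$. It shows that block $0$ of the minimizer of $\Phi$ equals $y/(1+\varrho)$, with $y$ as in (8).

Over the reals, $\Phi$ is a ridge problem in dimension $d=4pq$. It has $d$ rows of squared norm $2$, and its data matrix has norm at most $2$. One row $a_\circ$ has label $1$, and the others have label $0$. The rows of block $i$ depend only on $U_i$.

Give a copy of these rows to every node of $\mathcal V_i$. Pad all nodes with zero features to $n=4q+1$ samples, and set $\mu=M\nu/(mn)$. Then $f$ is a multiple of $\Phi$ plus a constant.

The global condition number is at most $1+4/\nu=\mathcal O(w^4K^2)$. The total weight is $2d/\nu=\mathcal O(w^{15}\chi'\Delta K^3)$. For small $c$, these are at most $\kappa$ and $\tau/2$, with any fixed constant factor to spare. Every node then has weight at most $\tau/(2M)$, so Assumption 2.2 holds by Remark 2.5. The numbers $q,d,n,1/\nu$ are all at most $\bar\kappa$.

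*Logistic loss and rounding.* For the logistic loss, replace each row $a$ by the two samples $(\theta a,1)$ and $(\theta a,-1)$. Add the sample $(\theta^2a_\circ,1)$ wherever $a_\circ$ is stored, and set $\mu=\theta^2M\nu/(2mn)$. The bounds on the condition numbers change by constant factors.

The derivative of $\ln(1+e^{-t})+\ln(1+e^t)$ is $t/2+\mathcal O(|t|^3)$. The derivative of $\ln(1+e^{-t})$ is $-\frac12+\mathcal O(|t|)$. So at the minimizer of $\Phi$, the gradient of the $\nu$-strongly convex function $2mnf/(\theta^2M)$ has norm at most $\theta^2\bar\kappa^{\mathcal O(1)}$. With $\theta=\bar\kappa^{-C'}$ for a large constant $C'$, the minimizer moves by at most $1/2$.

For either loss, round the features to multiples of $2^{-w}$. Since $2^w\ge(m\bar\kappa_{\max})^{\Omega(C_0)}$, this moves the minimizer by at most another $1/2$, and all the assumptions hold.

*The simulation.* Suppose that a protocol solves these instances in $T$ rounds. Repeat it a constant number of times, for $T'=\mathcal O(T)$ rounds in all. At a node outside all the $\mathcal V_i$, select an output that is within distance $2$ of a majority of that node's outputs. With probability at least $1-c_0$, it is within distance $3$ of the minimizer. It then determines $y$ to within $8$.

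Player $i$ simulates all nodes of $\mathcal V_i$ and writes the broadcasts of its boundary nodes on the blackboard. The nodes outside the sets hold no private data, so their messages and outputs are determined by the blackboard and the shared randomness. The number of bits written is

$$Q\le2p\chi'T'dw=8p^2wq\chi'T'.$$

Divide time into windows of $\Delta$ rounds. A message travels one edge per round, so within a window the messages of one group cannot affect those of the other. Each window can therefore be written in two phases.

If $T'\le c_0K\Delta/4$, then $Q\le c_0q^2/w^4$ by the choice of $q$. The number of phases is at most $c_0K/2+2<c_0K$. This contradicts Proposition C.1. Hence $T=\Omega(K\Delta)$, which is the stated bound. $\square$

### D.2. The Proof of Corollary 4.2

Let $a=\max\{1,\lfloor m_{\rm e}^{1/g}/(3p)\rfloor\}$. Since $D\ge3p$ and $m_{\rm e}\le D^g$, we have $pa\le D/3$. Place $p$ disjoint cubes of side $a$ consecutively at each end of the first axis.

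Theorem 4.1 applies with

$$M=a^g\ge m_{\rm e}/(6p)^g,\qquad\chi'=2ga^{g-1}\le2g\chi,\qquad\Delta=\lceil D/3\rceil.$$

Thus $\tau\ge\bar\kappa/(6p)^g$. By (4), we have $\tau/(\chi'\Delta)=\tilde\Omega(\kappa_g/m)$. Combining this with the diameter bound proves the corollary. $\square$

### D.3. The Proof of Corollary 4.3

Use single nodes, so that $M=\chi'=1$ and $\tau=\bar\kappa$. If $D\ge2p-1$, take the first $p$ and the last $p$ nodes of a shortest path of length $D$. Otherwise take any $2p$ nodes.

In both cases the two groups are at distance at least $\Delta=\lceil D/(2p)\rceil$. They do not cover the network, since $m>2p$. The two parts of Theorem 4.1 give the claim. $\square$
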